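# A short finite proof of the convergence estimate for the pointwise residual method in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a feasible linear programming problem with finite optimal value, whose data are known up to entrywise errors, the pointwise residual method approximates the normal primal–dual solutions to the order of those errors. This theorem of Ivanitskiy, Ejov and Vasilyev was derived from Hoffman's error bound. We give a direct proof. Once the existence of solutions is known, it needs only one operation, repeated finitely many times: subtract a vector from a fixed finite list until another inequality becomes an equality. The estimate holds for all error levels, with a constant that depends only on the exact data.

2020 *Mathematics subject classification*: 90C05.

*Keywords and phrases*: ill-posed linear programming problems, approximate data, pointwise residual method, normal solution, error bound.

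## 1. Introduction

An arbitrarily small change in the data of a linear programming (LP) problem can move its solutions far away or destroy them. The pointwise residual method [12, 13] restores stability by relaxing each constraint according to the errors in its coefficients and then minimizing a norm. Ivanitskiy, Ejov and Vasilyev [7] applied the method to the primal and dual problems together. Their main result [7, Theorem 3.2] states that, if the exact problem is solvable, the error of the method has the same order as the errors in the data.

Their proof estimates the residuals of an approximate solution and then invokes Hoffman's theorem [6] to pass from residuals to distances. That passage is the substance of the result, and it can be justified in several ways. Hoffman used nearest points, normal cones and compactness. Later proofs use convex duality [2], a variational principle [1], or tangent cones and polyhedral set-valued mappings [10]. For bounded sets there is also a folklore argument that combines the convexity of the distance function with Minkowski's theorem on vertices.

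The proofs closest to ours decompose a vector into extreme rays or circuits, that is, vectors of minimal support; see [3], [4, Section 3] and [5, Section 6]. They need such a decomposition to exist and the circuits to be finite in number up to scaling. They then relate the terms of the decomposition to the violated constraints.

In this paper we prove the theorem of [7] without any of these results. We regard the approximate solution and its error as one point of a cone, and remove the error by subtraction. The subtraction step is classical. It underlies Rockafellar's decomposition into elementary vectors [11], and Kager [8] uses it to show that finitely generated cones are closed. Müller and Regensburger [9] give an account that includes the equally classical homogenization used below.

The simplification comes from two observations. First, the subtracted vectors need not be minimal or extreme: one arbitrary vector for each set of active constraints will do, and the list is then automatically finite. Second, the error is itself a coordinate of the cone, so the total amount subtracted is known in advance. The passage from residuals to distances therefore uses no limit, projection, duality, rank argument or representation theorem. We do not recover Hoffman's uniformity in the right-hand side, which the theorem of [7] does not require.

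## 2. Pointwise residual method

Inequalities and absolute values for vectors and matrices are understood entrywise, and $\mathbf 1$ denotes a vector of ones. Given $B\in R^{p\times n}$, $d\in R^p$ and $c\in R^n$, consider the problem

$$\langle c,u\rangle\to\inf,\qquad u\in U=\{u\in R^n_+\mid Bu\le d\},$$

and its dual

$$-\langle d,v\rangle\to\sup,\qquad v\in R^p_+,\quad -B^Tv\le c.$$

We assume that

$$U\ne\varnothing,\qquad \inf_{u\in U}\langle c,u\rangle>-\infty. \tag{2.1}$$

The LP duality theorem [12] states that, under (2.1), both problems are solvable and have the same optimal value. Hence the pairs $w=(u,v)$ of their solutions form the nonempty set

$$W=\{w\in R^{n+p}_+\mid Aw\le b\},\qquad 
A=\begin{bmatrix}B&0\\0&-B^T\\c^T&d^T\end{bmatrix},\quad 
b=\begin{bmatrix}d\\c\\0\end{bmatrix}.$$

Duality serves only to identify $W$ and to ensure that it is nonempty. Let $f(w)$ be the sum of the components of $w$, so that $f(w)=\|w\|_1$ for $w\ge0$. The *normal solutions* are the points of

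$$W_*=\{w\in W\mid f(w)=f_*\},\qquad f_*=\inf_{w\in W}f(w).$$

Suppose that we know only approximations $\widetilde B,\widetilde d,\widetilde c$ and error levels $\sigma=\{\Delta,\delta,\xi\}$ with

$$|\widetilde B-B|\le\Delta,\qquad|\widetilde d-d|\le\delta,\qquad|\widetilde c-c|\le\xi. \tag{2.2}$$

Form $\widetilde A$ and $\widetilde b$ from these approximations in the same way as $A$ and $b$. Then $|\widetilde A-A|\le E$ and $|\widetilde b-b|\le e$, where

$$E=\begin{bmatrix}\Delta&0\\0&\Delta^T\\\xi^T&\delta^T\end{bmatrix},\qquad 
e=\begin{bmatrix}\delta\\\xi\\0\end{bmatrix}.$$

The method of [7] minimizes $f$ over

$$W(\sigma)=\{w\in R^{n+p}_+\mid\widetilde Aw-\widetilde b\le Ew+e\}$$

to an accuracy $\varepsilon\ge0$. Its possible outputs are the points of

$$W_*(\sigma,\varepsilon)=\{w\in W(\sigma)\mid f(w)\le f_*(\sigma)+\varepsilon\},\qquad f_*(\sigma)=\inf_{w\in W(\sigma)}f(w).$$

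Let $\widehat\Delta,\widehat\delta,\widehat\xi$ be the largest entries of $\Delta,\delta,\xi$. The largest entries of $E$ and $e$ are then $\widehat E=\max\{\widehat\Delta,\widehat\delta,\widehat\xi\}$ and $\widehat e=\max\{\widehat\delta,\widehat\xi\}$. We measure the total error by

$$\theta=\varepsilon+2\widehat E(f_*+\varepsilon)+2\widehat e.$$

The following elementary facts are also in [7]. In block notation, the three residual estimates made there become one.

**THEOREM 2.1.** *Under (2.1) and (2.2), the sets $W_*$ and $W_*(\sigma,\varepsilon)$ are nonempty, and every $w\in W_*(\sigma,\varepsilon)$ satisfies*

$$f(w)\le f_*+\varepsilon,\qquad Aw\le b+\theta\mathbf 1. \tag{2.3}$$

**PROOF.** For $w\ge0$,

$$|(\widetilde Aw-\widetilde b)-(Aw-b)|\le Ew+e.$$

Thus $W\subseteq W(\sigma)$, so $f_*(\sigma)\le f_*$, which gives the first inequality. For $w\in W_*(\sigma,\varepsilon)$ the same display gives

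$$Aw-b\le2(Ew+e)\le2(\widehat Ef(w)+\widehat e)\mathbf 1\le\theta\mathbf 1.$$

Finally, a norm attains its minimum on each of the nonempty closed sets $W$ and $W(\sigma)$. □

## 3. Estimate of the speed of convergence

**THEOREM 3.1.** *Under (2.1), there is a constant $C\ge0$, depending only on $B,d,c$, with the following property. For all data satisfying (2.2), all $\varepsilon\ge0$ and every $w\in W_*(\sigma,\varepsilon)$, there is $w_*\in W_*$ such that*

$$\|w-w_*\|_1\le\varepsilon+2Cf_*\theta. \tag{3.1}$$

**PROOF.** Let $K$ be the cone of points $x=(z,\tau,t)\in R^{n+p}\times R\times R$ satisfying

$$z\ge0,\quad\tau\ge0,\quad t\ge0,\quad Az\le\tau b+t\mathbf 1,\quad f(z)\le\tau f_*+t. \tag{3.2}$$

Write these inequalities as $s_i(x)\ge0$, $i=1,\dots,m$, with linear forms $s_i$. For each $J\subseteq\{1,\dots,m\}$ choose, if there is one, a point $y_J\in K$ with $t=1$ at which all $s_i$, $i\in J$, vanish. This list is finite, and it is nonempty because $(0,0,1)\in K$. Let $C$ be the largest $\tau$-coordinate in the list.

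Suppose that $x\in K$ has $t>0$, and put $J=\{i\mid s_i(x)=0\}$. The point $y_J$ exists, since $x/t$ is a candidate. Replace $x$ by

$$x-\lambda y_J,\qquad \lambda=\min\Big\{\frac{s_i(x)}{s_i(y_J)}\ \Big|\ s_i(y_J)>0\Big\}.$$

The minimum is over a nonempty set, because $t$ is one of the forms. The new point lies in $K$. The forms indexed by $J$ still vanish there, and so does a form attaining the minimum, whose index is not in $J$. Hence at most $m$ such steps bring us to $t=0$.

Start from $(w,1,\theta)$, which lies in $K$ by (2.3). A step lowers $t$ by $\lambda$, lowers $\tau$ by an amount between $0$ and $C\lambda$, and raises no component of $z$. The numbers $\lambda$ add up to $\theta$, so we end at a point $(z,\tau,0)\in K$ with

$$z\le w,\qquad 0\le1-\tau\le C\theta.$$

Now $z=\tau w_*$ for some $w_*\in W_*$. Indeed, if $\tau>0$, then (3.2) says that $z/\tau\in W_*$. If $\tau=0$, then (3.2) forces $z=0$, and any $w_*\in W_*$ will do. Since $w-\tau w_*\ge0$,

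$$\|w-w_*\|_1\le\|w-\tau w_*\|_1+(1-\tau)\|w_*\|_1=f(w)-f_*+2(1-\tau)f_*\le\varepsilon+2Cf_*\theta.\qquad\square$$

Let $\rho(w,W_*)$ be the Euclidean distance from $w$ to $W_*$. The Euclidean norm is at most $\|\cdot\|_1$, and $\varepsilon\le\theta$. We therefore obtain the main theorem of [7].

**COROLLARY 3.2.** *Under (2.1) and (2.2), with $M=1+2Cf_*$,*

$$\sup_{w\in W_*(\sigma,\varepsilon)}\rho(w,W_*)\le M\theta.$$

*In particular, for $\varepsilon\le1$ the left-hand side is at most $M(2f_*+4)(\widehat\Delta+\widehat\delta+\widehat\xi+\varepsilon)$.*

The corollary also contains the convergence statement [7, Theorem 3.1]. It yields the more detailed inequality at the end of the proof of [7, Theorem 3.2] as well, with our constant $M$, because

$$\theta\le(4\widehat\Delta+2\widehat e)(f_*+\varepsilon)+2(\widehat\delta+\widehat\xi)+\varepsilon.$$

## 4. Model problem

This section illustrates the constant $C$ and is not needed for the proof. We take the unstable problem of [7, Section 4]. With $r=\sqrt5$, its data are

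$$B=\begin{bmatrix}1&2\\-r&-2r\end{bmatrix},\qquad d=\begin{bmatrix}6\\-6r\end{bmatrix},\qquad c=\begin{bmatrix}1\\1\end{bmatrix}.$$

For $z=(u_1,u_2,v_1,v_2)$ put $g=rv_2-v_1$. The inequalities $Az\le\tau b+t\mathbf 1$ become

$$6\tau-t/r\le u_1+2u_2\le6\tau+t,\qquad g\le\tau+t,\qquad2g\le\tau+t,\qquad u_1+u_2\le6g+t.$$

Setting $\tau=1$ and $t=0$ gives $u=(0,3)$ and $g=1/2$. So the unique normal solution is $w_*=(0,3,0,1/(2r))$, and $f_*=3+1/(2r)$.

At $(w_*,1,0)$ only four of the inequalities (3.2) are strict, namely $\tau\ge0$, $u_2\ge0$, $v_2\ge0$ and $g\le\tau+t$. Subtract from each $y_J$ the largest nonnegative multiple of $(w_*,1,0)$ that keeps it in $K$. This preserves $t=1$ and all equalities. We may therefore assume that one of these four inequalities is an equality at $y_J$.

The equality $g=\tau+1$ is incompatible with $2g\le\tau+1$. If $u_2=0$, then

$$6\tau-1/r\le u_1\le6g+1\le3\tau+4.$$

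If $v_2=0$, then $g\le0$ and

$$6\tau-1/r\le2(u_1+u_2)\le2.$$

In these two cases, and when $\tau=0$, we have $\tau<3/2$. Thus (3.1) holds with $C=3/2$. If all error levels are at most $h$ and $\varepsilon=0$, every output of the method satisfies

$$\|w-w_*\|_1\le6f_*(f_*+1)h\le82h.$$

The order in $h$ cannot be improved. Take unperturbed data with $\Delta=0$, $\xi=0$ and $\delta=(0,h)$, where $0<h\le1$. Then $(0,\,3-h/(2r),\,0,\,1/(2r))\in W(\sigma)$, so every $w\in W_*(\sigma,0)$ satisfies

$$\|w-w_*\|_1\ge f_*-f(w)\ge h/(2r).$$

## 5. Conclusion

For a solvable LP problem with entrywise data errors, we have obtained the convergence estimate of the pointwise residual method from a single finite subtraction process. The authors of [7] ask about the size of the constant in their estimate. Our proof gives $M=1+2Cf_*$, where $C$ can be found by minimizing $\tau$ in one LP problem for each index set $J$. There are exponentially many index sets, and we do not claim that this value of $M$ is the smallest possible. Finding a sharp and cheaply computable constant is a separate question.
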